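\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Confirmation Time and Censorship Threshold of a Distributed Ledger Model with Uniform Tip Selection and Random Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A distributed ledger of IOTA type grows as a random directed acyclic graph, and a transaction is confirmed when a prescribed fraction of the leaves descend from it. We study a model in which honest vertices arrive at Poisson rate $\lambda$, choose $k\ge2$ leaves uniformly, and are attached after a random delay that is bounded and bounded away from zero. An adaptive adversary creates vertices at rate $\beta\lambda$ without delay and may withhold them. We let $\lambda\to\infty$, with a time horizon between $\log^2\lambda$ and a power of $\lambda$, and show that the power needed to prevent confirmation is of exact order $1/\sqrt{\log\lambda}$. If $\beta\sqrt{\log\lambda}$ exceeds a constant, and in particular if $\beta>0$ is fixed, the adversary can keep every honest transaction issued after a bounded initial period unconfirmed. If $\beta\sqrt{\log\lambda}\to0$, then under every strategy all but a vanishing fraction are confirmed within time $(1+o(1))\alpha^{-1}\log\lambda$, where $\alpha$ is given explicitly by the delay distribution. Without an adversary this confirmation time is asymptotically exact.
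\end{abstract}

\section{Introduction}
The tangle \cite{Popov}, which underlies the IOTA system, is a distributed ledger that records transactions as the vertices of a directed acyclic graph (DAG). The issuer of a new vertex selects a few \emph{tips}, that is, vertices without children, as its parents. The vertex joins the graph once a proof of work (POW) has been completed, and it then \emph{approves} all of its ancestors. The \emph{confidence} of a transaction is the fraction of tips that approve it, and its \emph{cumulative weight} is the number of vertices that approve it. When the confidence is high, most new work adds to the weight. A user therefore wants to know how long this takes to happen, and how much computing power an opponent needs to prevent it.

Much of the rigorous work on the tangle concerns the number of tips. King \cite{King} proved a fluid limit for a fixed POW duration. Feng and King \cite{FK} proved one for random durations, and its equilibrium agrees with the calculation in \cite{Pen}. Stability under heterogeneous network delays is established in \cite{Mul}. Another line of work proves eventual confirmation through one-endedness of the limiting graph \cite{Gop,DG,FKD}. These proofs wait for rare regeneration or bottleneck events and do not identify the time scale at high arrival rates. A logarithmic time scale was predicted heuristically in \cite{Popov}; see also \cite{Li,T2} and the simulations in \cite{Kus}.

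Suppose that an adversary creates vertices $\beta$ times as fast as the honest users. For a POW blockchain with honest rate $\lambda$ and unit network delay, Dembo et al.\ \cite{Dembo} showed that the security threshold against all strategies is $\beta=1/(1+\lambda)$. A main hope for DAG ledgers is a threshold that does not deteriorate with $\lambda$. For the tangle, the analyses we know of treat particular attacks. Popov \cite{Popov} pointed out that uniform selection can be disturbed by publishing many tips attached to old vertices; parasite chains are also studied in \cite{Cul}. Camargo et al.\ \cite{Cam} showed that steady inflation of this kind destabilizes the number of tips only when $\beta\ge k-1$, where $k$ is the number of parents. Double spending is commonly analyzed as a race in which the weight of an established transaction grows at rate $\lambda$ \cite{Popov,Li}, so that an adversary with $\beta<1$ is unlikely to catch up. Feng and King \cite[Section 3.1]{FK} ask for a study of the tangle under attack comparable to those available for blockchains.

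In this paper we carry out such a study for uniform tip selection, Poisson arrivals, and POW durations that are bounded and bounded away from zero. As in \cite{Dembo}, the adversary is adaptive, suffers no delay and can withhold vertices. Over horizons between $\log^2\lambda$ and a power of $\lambda$, we show that the threshold for censorship tends to zero as $\lambda\to\infty$, for every fixed $k$, and we find its order. When $\beta=b/\sqrt{\log\lambda}$, the largest fraction of honest transactions that can be kept unconfirmed lies between two constant multiples of $\min(1,b^2)$. The attack that achieves this works by \emph{approving} its victims: it merges the tips that descend from them until honest users rarely select one. The same attack wins the race of cumulative weights for every $b>0$. We also determine the confirmation time without an adversary to first order. For $k=2$ and unit delay it is $(3.02\ldots)\log\lambda$, whereas the heuristic of \cite{Popov} gives $2.84\log\lambda$.

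Section \ref{s:model} defines the model and Section \ref{s:results} states the results. Section \ref{s:idea} explains the method. The theorems are derived from a sequence of lemmas in Section \ref{s:main}, and the lemmas are proved in Section \ref{s:lemmas}.

\section{Model set up}\label{s:model}
\subsection{Notations}
We fix an integer $k\ge2$ and a random POW duration $H$, and choose the unit of time so that $1\le H\le h$ for an integer $h$. The distribution function of $H$ is $G$. For fixed $b,A>0$ we put
\[
\beta=\frac{b}{\sqrt{\log\lambda}},\qquad t_0=h+2,
\]
and let the horizon $T$ be an integer with $\log^2\lambda\le T\le\lambda^A$. The positive constants $c,C$ may change from line to line. They depend only on $k$, $h$ and $G$ unless stated otherwise. All estimates are for $\lambda$ large in terms of the fixed parameters, including $b$. \emph{With high probability} (w.h.p.) means with probability tending to one as $\lambda\to\infty$, uniformly over the strategies under consideration.

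\subsection{Preliminaries}
At time $0$ there is one published vertex, the \emph{root}. A \emph{tip} is a published vertex with no published child, and $L(t)$ is the number of tips at time $t$.

\emph{Honest} vertices arrive according to a Poisson process of rate $\lambda$. A vertex $v$ arriving at time $t_v$ draws $k$ parents independently and uniformly from the current tips. It is \emph{in progress} until it is published at time $p_v=t_v+H_v$, where the $H_v$ are independent copies of $H$. This is the attachment rule of \cite{FK}, with Poisson arrivals in place of batches. The \emph{cohort} $V_n$ is the set of honest vertices arriving in $(n-1,n]$, and $V=\bigcup_{t_0<n\le T}V_n$.

The adversary \emph{mines} at the times of an independent Poisson process of rate $\beta\lambda$, which corresponds to pooling its computing power on one puzzle at a time. At each such time it may create a vertex with between $1$ and $k$ parents, chosen among the published vertices and its own. The parents cannot be changed later. It may publish any of its vertices at any time, provided that their parents are then published. Its decisions may be randomized and may depend on the whole history $\F_t$, which includes the parents and durations of the vertices in progress. Honest users treat all tips alike. By discarding mining times at random, an adversary can imitate any slower one.

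A vertex approves itself and all of its ancestors. The \emph{cone} of a set $S$ consists of the vertices that approve some member of $S$. Let $Y_S(t)$ be the number of tips in the cone and let $x_S(t)=Y_S(t)/L(t)$. The confidence of $v$ is $x_{\{v\}}(t)$. For a fixed level $\theta\in(0,1)$, its \emph{confirmation time} is
\[
\tau_v=\inf\{s\ge0:\ x_{\{v\}}(t_v+s)\ge\theta\}.
\]

\subsection{Update rules for a cone}\label{s:rules}
Put $r(t)=k\lambda/L(t)$ and $\phi(x)=1-(1-x)^k$. A given tip is selected by honest arrivals at rate
\begin{equation}\label{e:sel}
\lambda\phi(1/L)=r+O(\lambda/L^2).
\end{equation}
Once all members of $S$ exist, honest vertices arrive in its cone at rate $\lambda\phi(x_S)\le rY_S$.

A \emph{seed} is an honest vertex, published or in progress, of which no child has yet been created by anyone. This adapts the free tips of \cite{King,FK} to the presence of withheld vertices. Let $Z_S(t)$ be the number of seeds in the cone of $S$, let $F_S(t)$ be the number of these that are published, and let $P_S=Y_S-F_S$. Since $H\ge1$, we have the following property.
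\begin{quote}
$(\ast)$ A vertex that is a published seed at time $s$, or just before $s$, is a tip throughout $[s,s+1)$ unless the adversary mines a child of it in that interval.
\end{quote}
The number $Z_S$ changes in three ways. At a mining time it drops by at most $k$. At a \emph{gain}, which is an honest arrival that selects a tip of the cone but no seed of the cone, it rises by one. At a \emph{collision}, which is an honest arrival that selects at least two distinct seeds of the cone, it drops by less than $k$. The selection rule gives
\begin{equation}\label{e:rates}
\text{collision rate}\le\frac{r^2Z_S^2}{\lambda},\qquad
\text{gain rate}\ge\lambda\frac{P_S}{L}\Big(1-\frac{F_S}{L}\Big)^{k-1}\ge c\,rP_S,
\end{equation}
where the last inequality holds when $Z_S\le\lambda/4$ and $L\ge\lambda/2$.

\subsection{The equilibrium and the growth rate}\label{s:const}
For $l>0$ define
\[
\psi_l(t)=\exp\Big(-\frac kl\int_0^tG(s)\,ds\Big),\qquad \Psi(l)=\int_0^\infty\psi_l(t)\,dt.
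\]
Informally, $\psi_l$ is the survival function of a tip when there are $l\lambda$ tips. The map $\Psi$ is continuous and increasing, and $1\le\Psi(l)\le h+l/k$. The ratio
\[
\frac{\Psi(l)}{l}=\int_0^\infty\exp\Big(-k\int_0^uG(ls)\,ds\Big)du
\]
is strictly decreasing. Hence $\Psi$ has a unique fixed point $\ell\in[1,2h]$, and its iterates converge to $\ell$ from every starting point. For $k=2$ and two possible durations, $\ell$ is the equilibrium of \cite[Proposition 3.2]{FK}. We define a probability density $\mu$ and a number $\alpha>0$ by
\begin{equation}\label{e:alpha}
\mu(t)=\ell^{-1}\,\E[\psi_\ell(t-H);\,H\le t],\qquad k\int_0^\infty e^{-\alpha t}\mu(t)\,dt=1.
\end{equation}
Thus $\alpha$ is the Malthusian parameter \cite{Jagers} of a branching process with reproduction intensity $k\mu$.

\section{Main Results}\label{s:results}
All statements refer to the model and the range of $T$ in Section \ref{s:model}. The first theorem limits what any adversary can do.

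\begin{thm}\label{t:live}
Let $\theta,\epsilon\in(0,1)$. There is a constant $C_1$, depending only on $k,h,G,\theta,\epsilon$, such that for every fixed $b>0$ and every strategy, w.h.p.\ all but a fraction at most $C_1b^2$ of the vertices $v\in V$ satisfy
\[
\tau_v\le(1+\epsilon)\,\alpha^{-1}\log\lambda .
\]
\end{thm}

The second theorem gives a matching attack, and shows that cumulative weight can be overtaken.

\begin{thm}\label{t:attack}
There is $c_1>0$, depending only on $k$ and $h$, such that the following hold for every fixed $b>0$.
\begin{enumerate}
\item[(a)] There is a strategy under which, w.h.p., a fraction at least $\min(1,c_1b^2)$ of the vertices in $V$ have confidence at most $\beta$ at all times up to $\lambda T$.
\item[(b)] There is a strategy that publishes nothing before time $T$, and at time $\lceil20T/\beta\rceil$ publishes a chain attached to the root whose first vertex, w.h.p., has larger cumulative weight than every honest vertex that arrived by time $T$.
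\end{enumerate}
\end{thm}

Since a faster adversary can imitate a slower one, we obtain the order of the threshold.

\begin{cor}
Let $\beta$ be any function of $\lambda$, and fix $\theta,\epsilon\in(0,1)$. If $\beta\sqrt{\log\lambda}\to0$, then under every strategy, w.h.p., a fraction at least $1-\epsilon$ of the vertices in $V$ have $\tau_v\le(1+\epsilon)\alpha^{-1}\log\lambda$. If $\beta\sqrt{\log\lambda}\ge c_1^{-1/2}$, then under some strategy, w.h.p., no vertex of $V$ is confirmed by time $\lambda T$.
\end{cor}

The constant $\alpha^{-1}$ cannot be improved.

\begin{thm}\label{t:time}
Suppose that the adversary creates no vertices, and fix $\theta,\epsilon\in(0,1)$. Then w.h.p.\ a fraction at least $1-\epsilon$ of the vertices in $V$ satisfy $|\alpha\tau_v/\log\lambda-1|\le\epsilon$.
\end{thm}

The leading term does not depend on $\theta$. For $k=2$ and $H\equiv1$ we have $\ell=2$, and \eqref{e:alpha} becomes $\alpha(1+\alpha)e^\alpha=1+\alpha-e^{-\alpha}$. Its positive root is $0.330\ldots$, to be compared with the heuristic exponent $0.352$ of \cite{Popov}.

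\subsection{Discussion}
Theorem \ref{t:attack}(a) shows that the condition $\beta<k-1$ for stability of the tips does not ensure confirmation. Part (b) shows that under uniform selection the weight of an established transaction need not keep growing at rate $\lambda$. If the first vertex of the chain conflicts with an earlier payment, a rule that prefers the heavier of the two will prefer the double spend. In particular, Theorem \ref{t:live} concerns the first time at which the confidence reaches $\theta$, and it does not assert finality.

The constants $c_1$ and $C_1$ are not optimized, and the results give no numerical guarantee at a specific $\lambda$. We do not prove that the threshold has a sharp constant, nor do we find the least power for which part (b) holds. Unbounded delays, random walk tip selection, expiry of tips and the voting layer of \cite{T2} are outside the model.

\section{Idea of Proof}\label{s:idea}
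Colour red all honest vertices that have arrived by some time, together with everything that approves them. By approving two red tips, the adversary reduces their number by one. Normally this is futile, because $z$ red tips reproduce at a rate of order $z$, which is much larger than $\beta\lambda$. However, if the adversary first publishes of order $\lambda/\beta$ withheld tips that are not red, then honest users select red tips at a rate below $\beta\lambda$. This flood lasts for a time of order $1/\beta$, which is long enough to merge almost all red tips. Keeping their number small afterwards costs very little. It takes a time of order $\beta^{-2}$ to mine a flood, while confirmation takes a time of order $\log\lambda$. Comparing the two gives the threshold.

For Theorem \ref{t:live} we cannot follow the cone of one vertex, because the adversary can suppress any particular small cone. We follow sets of vertices whose joint cone has of order $\lambda$ seeds. Suppose that this is true of every $s$-element subset of some group of vertices. By subadditivity, after about $s$ vertices are discarded, every subset of size $s/M$ has at least a $1/M$ share of that number of seeds. When $L/\lambda$ is close to $\ell$, the factor $M$ is recovered in time about $\alpha^{-1}\log M$. We repeat this until $s=1$, and the numbers discarded form a geometric series. The discarding step is in the spirit of the pruning of faulty expanders \cite{Upfal}. The estimates behind it separate martingale fluctuations from drift, as in \cite{King,FK}, and hold simultaneously for all the sets involved.

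It remains to cross the periods in which $L/\lambda$ is far from $\ell$. They occupy a fraction $O(\beta)$ of the time, hence $O(\beta\log\lambda)$ time units in a typical window of length $O(\log\lambda)$. We show that, whatever is published, the adversary needs time $c/\beta$ to halve a suitable macroscopic number of seeds. Comparing these two times gives the same threshold.

\section{Proof of the theorems}\label{s:main}
The lemmas stated in this section are proved in Section \ref{s:lemmas}.

\subsection{Fluctuations}
Let $\Delta=\lambda/\log\lambda$, and note that $\Delta=o(\beta\lambda)$. A set is \emph{small} if it lies in one cohort and has at most $\lambda/\log^4\lambda$ elements. The following sets are \emph{admissible} at an integer time $n$: the root alone, the small subsets of $V_i$ for $i\le n$, and the sets $V_1\cup\dots\cup V_i$ for $i\le n$.

We use several \emph{arrival counts}, each of which increases only at honest arrivals and by at most $k$. They are started at an integer time $n\le2\lambda T$, and may depend on a set $S$ admissible at $n$ and on a deadline $t\in\lambda^{-1}\mathbb Z\cap[n,n+\sqrt{\log\lambda}]$. They count the arrivals in the cone of $S$, those among them that are due to be published by $t$, the gains, the collisions, and the seeds of the cone that get selected. Two further counts of selected tips are specified in the proofs of Lemmas \ref{l:tips} and \ref{l:surv}.

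\begin{lem}\label{l:omega}
W.h.p.\ the following event $\Omega$ occurs.
\begin{enumerate}
\item[(a)] Every interval $(s,t]\subset[0,2\lambda T]$ of length at most $\sqrt{\log\lambda}$ contains $\lambda(t-s)+O(\Delta)$ honest arrivals, $\lambda\int_s^tG+O(\Delta)$ honest publications and $\beta\lambda(t-s)+O(\Delta)$ mining times.
\item[(b)] Each arrival count differs from the integral of its rate by at most $\Delta$ throughout $[n,n+\sqrt{\log\lambda}]$.
\end{enumerate}
\end{lem}

Statements made on $\Omega$ always refer to times up to $2\lambda T$. On $\Omega$, the number of honest vertices in the cone of $S$ that arrive after $n$ and are published by $t$ is
\begin{equation}\label{e:pub}
\lambda\int_n^t\phi(x_S(u))\,G(t-u)\,du+O(\Delta).
\end{equation}
This holds for all real $t\in[n,n+\sqrt{\log\lambda}-1]$, because the number is monotone in $t$ and the main term is $\lambda$-Lipschitz.

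\subsection{The number of tips}
Let $K=24kh$, and let $R_n$ be the number of adversarial vertices published in $(n,n+1]$.

\begin{lem}\label{l:tips}
On $\Omega$ the following hold.
\begin{enumerate}
\item[(a)] For $t\ge h+1$ we have $L(t)\ge\lambda/2$, and hence $r(t)\le2k$.
\item[(b)] There are numbers $D_n\ge0$ with $D_0=0$ and
\begin{equation}\label{e:drain}
D_{n+1}\le(D_n-\lambda/4)_++R_n
\end{equation}
such that $L(t)\le K\lambda$ whenever $t\in[n,n+1]$, $D_n\le\lambda$, and at most $\lambda$ adversarial vertices are published in $(n,t]$.
\end{enumerate}
\end{lem}

\begin{lem}\label{l:surv}
Fix $W$ and $l\ge1/2$. Let $n\ge t_0$ be an integer, let $S$ be admissible at $n$, and let $R$ be the number of adversarial vertices published in $(n,n+W]$. On $\Omega$, for $t\in[n,n+W]$, if $L\ge l\lambda$ on $[n,t]$ then
\begin{align}
L(t)&\ge\lambda\int_0^{t-n}\psi_l(s)\,ds-C(\Delta+R),\label{e:Llow}\\
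Y_S(t)&\ge\lambda\int_n^t\phi(x_S(u))\,\E[\psi_l(t-u-H);H\le t-u]\,du-C(\Delta+R).\label{e:Ylow}
\end{align}
If $L\le l\lambda$ on $[n,t]$ then
\begin{equation}\label{e:Lup}
L(t)\le\lambda\Psi(l)+l\lambda\psi_l(t-n)+C(\Delta+R).
\end{equation}
\end{lem}

We call $[n,n+1]$ \emph{$\delta$-calm} if $n\ge t_0$, $R_n\le\delta\lambda$, and $|L/\lambda-\ell|\le\delta$ throughout the interval. A longer interval with integer endpoints is $\delta$-calm if all its unit intervals are.

\begin{lem}\label{l:calm}
For every $\delta>0$ there is an integer $C_\delta$, independent of $b$, such that on $\Omega$ at most $C_\delta(1+\beta T)$ unit intervals in $[0,2T]$ fail to be $\delta$-calm. If the adversary publishes nothing, then on $\Omega$ the interval $[C_\delta,2T]$ is $\delta$-calm.
\end{lem}

\subsection{The number of seeds}
The first lemma gives growth at the correct rate during calm periods.

\begin{lem}\label{l:growth}
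Fix $\theta\in[1/2,1)$ and $a\in(0,\alpha)$. There is a constant $C_2$, and for each $y\in(0,1)$ a number $\delta(y)\in(0,1/2]$, all independent of $b$, with the following property. Fix $y$ and put $W(y)=\lceil a^{-1}\log(1/y)+C_2\rceil$. On $\Omega$, if $S$ is admissible at $n$, $Z_S(n)\ge y\lambda$, and $[n,n+W(y)]$ is $\delta(y)$-calm, then
\[
x_S(n+W(y))\ge\theta\qquad\text{and}\qquad Z_S(n+W(y))\ge\lambda/4.
\]
\end{lem}

The second makes no assumption on what the adversary publishes.

\begin{lem}\label{l:persist}
There are $\sigma\in(0,1/4]$ and $c_0>0$, depending only on $k$ and $h$, such that on $\Omega$, if $S$ is admissible at $n\ge t_0$ and $Z_S(n)\ge\sigma\lambda$, then $Z_S\ge\sigma\lambda/2$ throughout $[n,n+c_0/\beta]$.
\end{lem}

At the start of the iteration our sets are not yet small. For that stage we need a failure probability that survives a larger union bound.

\begin{lem}\label{l:double}
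For every $A_0>0$ there are an integer $W_0$ and a number $p_0>0$ with the following property. Fix $p\in(0,p_0]$ and put $m=\lceil p\lambda\rceil$. Let $S$ be an $\F_n$-measurable set of honest vertices that have arrived by time $n$. Let $\mathcal E_n$ be the event that during $[n,n+W_0]$ we have $\lambda/2\le L\le K\lambda$ and at most $2\beta\lambda W_0$ vertices are mined. Then
\[
\P\big(\mathcal E_n,\ Z_S(n)\ge m,\ Z_S(n+W_0)<2m\big)\le e^{-A_0m}.
\]
\end{lem}

We say that a set $U$ of vertices has \emph{property $(s,z)$} at time $t$ if $Z_S(t)\ge z$ for every $S\subset U$ with $|S|=s$.

\begin{lem}\label{l:split}
Let $M\ge2$ be an integer. If $U$ has property $(s,z)$ at time $t$, then after at most $s+M$ elements are discarded it has property $(\lceil s/M\rceil,z/M)$ at time $t$.
\end{lem}

\subsection{Proof of Theorem \ref{t:live}}
We may assume that $\theta\ge1/2$ and $b\le1$. Choose $a<\alpha$ close to $\alpha$, and then a large integer $M$, so that the numbers $W=W(\sigma/2M)$ and $\delta=\delta(\sigma/2M)$ from Lemma \ref{l:growth} satisfy
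\[
W/\log M\le(1+\epsilon/2)/\alpha .
\]
These choices do not depend on $b$. Next put $\eta=b^2$, apply Lemma \ref{l:double} with $A_0=1+1/\eta$, and fix $p<\min(p_0,\eta)$. Let
\[
m=\lceil p\lambda\rceil,\qquad j_0=\lceil5\log_2\log\lambda\rceil,\qquad \Lambda=\lceil3\alpha^{-1}\log\lambda\rceil .
\]
Call an integer $n\in(t_0,T]$ \emph{good} if
\begin{enumerate}
\item[(i)] the interval $[n,n+j_0W_0+W(p)]$ is $\delta(p)$-calm, and
\item[(ii)] at most $c_0/(W\beta)$ unit intervals in $[n,n+\Lambda]$ fail to be $\delta$-calm.
\end{enumerate}
We work on $\Omega$. Since $\beta T\to\infty$ and $\beta\log\log\lambda\to0$, Lemma \ref{l:calm} shows that (i) fails for $o(T)$ values of $n$. Each unit interval lies in at most $\Lambda$ of the windows in (ii), so (ii) fails for at most
\begin{equation}\label{e:bad}
\Lambda\,C_\delta(1+\beta T)\,\frac{W\beta}{c_0}\le C'b^2T
\end{equation}
values of $n$, with $C'$ independent of $b$.

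Divide each cohort $V_n$, in order of arrival, into at most $1+\eta|V_n|/m$ groups of size at most $\lceil m/\eta\rceil$. We apply Lemma \ref{l:double} to every subset of each of the first $2\lambda$ groups of each $V_n$, at each of the times $n+jW_0$ with $0\le j<j_0$. The total failure probability is at most $2\lambda Tj_0\,2^{1+m/\eta}e^{-A_0m}$, which tends to zero. We assume from now on that no failure occurs. Fix a good $n$ and a group $U\subset V_n$.

\emph{First stage.} At time $n$ all members of $U$ are in progress and are therefore seeds. So $U$ has property $(2m,2m)$. Whenever we have property $(s,2m)$, Lemma \ref{l:split} gives property $(\lceil s/2\rceil,m)$. By (i) the event in Lemma \ref{l:double} occurs, so we have property $(\lceil s/2\rceil,2m)$ after a further time $W_0$. After $j_0$ rounds, $s=\lceil2m/2^{j_0}\rceil\le\lambda/\log^4\lambda$, and from here on all the sets involved are small. Lemma \ref{l:growth} with $y=p$ now gives property $(s,\sigma\lambda)$ at time $n+j_0W_0+W(p)$.

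\emph{Second stage.} Each round starts with property $(s,\sigma\lambda)$ for some $s$. We wait until the first integer time $t$ for which $[t,t+W]$ is $\delta$-calm. A unit interval that is not calm causes at most $W$ units of waiting. Hence by (ii) the total waiting time before $n+\Lambda-W$ is at most $c_0/\beta$. By Lemma \ref{l:persist} we have property $(s,\sigma\lambda/2)$ at time $t$. Lemma \ref{l:split} turns this into $(\lceil s/M\rceil,\sigma\lambda/2M)$, and Lemma \ref{l:growth} gives $(\lceil s/M\rceil,\sigma\lambda)$ at time $t+W$.

We perform $\lceil\log\lambda/\log M\rceil$ rounds. The two stages together take time at most
\[
j_0W_0+W(p)+c_0/\beta+W\lceil\log\lambda/\log M\rceil\le(1+\epsilon)\alpha^{-1}\log\lambda-1,
\]
so they do finish before $n+\Lambda-W$. In the last round Lemma \ref{l:growth} is applied to single vertices. Thus every vertex remaining in $U$ reaches confidence $\theta$ within the required time.

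The successive values of $s$ are at most $\lceil2m/2^j\rceil$, $j=0,1,\dots$, and the number of rounds is logarithmic in $\lambda$. Hence at most $5m$ vertices are discarded from $U$, and at most $5m+5\eta|V_n|\le16b^2\lambda$ from $V_n$. Since $|V_n|\le2\lambda$ for every $n$ and $|V|\ge\lambda T/2$, the theorem follows from this and \eqref{e:bad}.\qed

\subsection{Proof of Theorem \ref{t:attack}}
A \emph{decoy} is an adversarial vertex whose only parent is the root. Let $J=32kK/\beta$. The adversary \emph{starts a quarantine} at an integer time $n$ by publishing $\lceil J\lambda\rceil$ withheld decoys. The vertices in the cone of $V_1\cup\dots\cup V_n$ are then called \emph{red}. Decoys are never red. At each later mining time, if there are at least two red tips, the adversary creates a child of two of them and publishes it immediately. Otherwise the mining time is \emph{spare}. Nothing else is published by the adversary while the quarantine lasts.

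\begin{lem}\label{l:quar}
Suppose that a quarantine starts at $n\ge t_0$, that $L(n-)\le K\lambda$, and that no red vertex is created at a spare time. On $\Omega$, for as long as the quarantine lasts, the fraction of tips that are red is at most $\beta/8k$. In every unit interval of the quarantine after time $n+C/\beta$, only $O(\Delta)$ red vertices are created, and at least $\beta\lambda/2$ mining times are spare.
\end{lem}

\emph{Part (a).} Let
\[
\Pi=\lceil4J/\beta\rceil=\lceil128kKb^{-2}\log\lambda\rceil .
\]
The adversary starts a new quarantine at each of the times $\Pi,2\Pi,\dots$, replacing the previous one. Before time $\Pi$, and at all spare times, it mines decoys.

We check by induction that on $\Omega$ this is possible and that Lemma \ref{l:quar} applies each time. Each period produces at least $(\Pi-C/\beta-1)\beta\lambda/2\ge\lceil J\lambda\rceil$ decoys. Before time $\Pi$ we have $D_j=0$. A quarantine raises $D_j$ from at most $\lambda$ to at most $(J+2)\lambda$, and afterwards $R_j\le2\beta\lambda$. By \eqref{e:drain}, $D_j$ returns below $\lambda$ in $O(J)=o(\Pi)$ steps and stays there until the next quarantine. Lemma \ref{l:tips}(b) then gives $L\le K\lambda$ just before that quarantine.

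Let $v\in V$ arrive at most $(\log\lambda)/4k$ time units before the next quarantine. From the start of that quarantine onwards the cone of $v$ is red, so its confidence is at most $\beta/8k$. Until then, consider the members of its cone that are not red; before time $\Pi$ nothing is red. They are honest, and each of them other than $v$ has a parent among them. While $L\ge\lambda/2$, their number $N$ therefore increases at rate at most $2kN$. It is dominated by a Yule process, whose size after time $(\log\lambda)/4k$ is geometric with mean $\sqrt\lambda$. So $N$ exceeds $\lambda^{3/4}$ with probability at most $2\exp(-\lambda^{1/4})$. By a union bound, w.h.p.\ every such $v$ has confidence at most $\beta/8k+2\lambda^{-1/4}\le\beta$ at all times up to $\lambda T$.

If $\Pi\le(\log\lambda)/4k$, this covers all of $V$. Otherwise, since $T/\Pi\to\infty$, it covers a fraction $(1+o(1))b^2/(512k^2K)$ of $V$. We may take $c_1=1/(1024k^2K)$.

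\emph{Part (b).} The adversary mines decoys until time $T$, which suffices because $T\ge\log^2\lambda$. It then starts a single quarantine and uses the spare times to build a withheld chain on the root. Lemma \ref{l:tips}(b) gives $L(T-)\le K\lambda$. Let $T'=\lceil20T/\beta\rceil$. On $\Omega$, at most $4\lambda T$ vertices are created by time $2T$. By Lemma \ref{l:quar}, only $O(\Delta T')=o(\lambda T)$ red vertices are created in $[2T,T']$. Hence every honest vertex that arrived by time $T$ has weight at most $5\lambda T$ at time $T'$. The chain then has length at least $(T'-2T)\beta\lambda/2\ge9\lambda T$.\qed

\subsection{Proof of Theorem \ref{t:time}}
The upper bound on $\tau_v$ is Theorem \ref{t:live} with $b$ small. For the lower bound choose $a>\alpha$ with $a(1-\epsilon)<\alpha$. By \eqref{e:alpha} there is a small $\delta>0$ such that
\[
\kappa:=\frac{k}{\ell-\delta}\,\E[e^{-aH}]\int_0^\infty e^{-as}\psi_{\ell+2\delta}(s)\,ds<1 .
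\]
Let $\zeta$ be the first time $t\ge C_\delta$ with $|L(t)/\lambda-\ell|>\delta$. By Lemma \ref{l:calm}, w.h.p.\ $\zeta\ge2T$. Between $C_\delta$ and $\zeta$, a given tip is selected at a rate between $k/(\ell+2\delta)$ and $k/(\ell-\delta)$.

Let $u$ arrive after $C_\delta$. It is a tip at time $p_u+s$ only if it has not been selected by an arrival due to be published by then. Given $\F_{t_u}$, the probability that this happens and $\zeta>p_u+s$ is at most $\psi_{\ell+2\delta}(s)$. Consequently
\[
\E\Big[\sum_{w\text{ child of }u,\ t_w\le\zeta}e^{-a(p_w-p_u)}\,\Big|\,\F_{t_u}\Big]\le\kappa .
\]
Let $v$ arrive after $C_\delta$, and sum this bound over the paths that lead to $v$. The expected number of vertices in the cone of $v$ that arrive by $\zeta$ and are published by $t_v+t$ is then at most $e^{at}/(1-\kappa)$. For $t=(1-\epsilon)\alpha^{-1}\log\lambda$ this is $o(\lambda)$. On the event $\zeta\ge2T$, confirmation of $v\in V$ within time $t$ requires at least $\theta\lambda/2$ such vertices. By Markov's inequality, the expected number of vertices of $V$ that are confirmed so early on this event is $o(\lambda T)$. A second application of Markov's inequality completes the proof.\qed

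\section{Proof of lemmas}\label{s:lemmas}
We use the following form of variation of constants. Suppose that
\[
X(s)=X(n)+B(s)-\int_n^s\kappa(u)X(u)\,du+E(s),\qquad n\le s\le t,
\]
where $\kappa\ge0$ is bounded and $B$ is nondecreasing with $B(n)=0$. Then
\begin{equation}\label{e:voc}
\Big|X(t)-X(n)e^{-\int_n^t\kappa}-\int_{(n,t]}e^{-\int_s^t\kappa}\,dB(s)\Big|\le2\sup|E|,
\end{equation}
because the difference equals $E(t)-\int_n^t\kappa(s)E(s)e^{-\int_s^t\kappa}\,ds$.

\begin{proof}[\textbf{Proof of Lemma \ref{l:omega}}]
A martingale that starts at zero, has jumps at most $k$ in size, and has predictable variation at most $v$ exceeds $\Delta$ in absolute value with probability at most $2\exp(-\Delta^2/(2v+2k\Delta))$; see \cite[Lemma 2.1]{vdG}. For a compensated arrival count we can take $v=k^2\lambda\sqrt{\log\lambda}$, which gives $2\exp(-c\lambda/\log^{5/2}\lambda)$. The same kind of bound applies to the three processes in (a), which are Poisson with intensities $\lambda$, $\lambda G(t)$ and $\beta\lambda$. A union bound over polynomially many windows proves (a).

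When (a) holds, each cohort has at most $2\lambda$ members. We specify a small set by its cohort and the ranks of its members in order of arrival, so that it is known when its counts start. There are at most $(2\lambda+1)^{\lambda/\log^4\lambda}$ choices of ranks, and polynomially many choices of everything else. The total number of counts is at most $\exp(2\lambda/\log^3\lambda)$, and a union bound proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:tips}}]
For $t\ge h+1$ there are $\lambda+O(\Delta)$ honest publications in $(t-1,t]$. By $(\ast)$ all but $2k\beta\lambda$ of these vertices are tips at time $t$. This proves (a).

For (b), call a tip \emph{free} if no honest vertex has selected it. Let $Q$ be the number of free tips plus the number of vertices in progress. At most $2h\lambda$ vertices are in progress, so at most $2kh\lambda$ tips are not free, and $L\le Q+2kh\lambda$. An honest publication does not change $Q$, and an adversarial one raises it by at most one. An honest arrival changes $Q$ by one minus the number of distinct free tips that it selects. The number of free tips selected is one of our arrival counts.

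If $Q\ge19kh\lambda$, at least nine tenths of the tips are free, so this count has rate at least $3\lambda/2$. If this is so throughout $[n,n+1]$, then $Q(n+1)\le Q(n)-\lambda/4+R_n$. Otherwise $Q(n+1)\le19kh\lambda+2\lambda+R_n\le20kh\lambda+R_n$. Hence $D_n=(Q(n)-20kh\lambda)_+$ satisfies \eqref{e:drain}. Under the conditions in (b) we have $Q(t)\le(20kh+4)\lambda$, and so $L(t)\le K\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:surv}}]
When $t$ changes by at most $1/\lambda$, the left sides change by $O(\Delta+R)$ and the right sides by $o(\Delta)$. The inequalities are trivial at $t=n$, so we may assume that $t\in\lambda^{-1}\mathbb Z$.

For $s\in[n,t]$, let $X(s)$ be the number of tips in the cone of $S$ at time $s$ that have not yet been selected by an honest vertex due to be published by $t$. Then $X(t)=Y_S(t)$. The publication of an honest vertex of the cone raises $X$ by exactly one, because its parents are no longer counted. Other honest publications have no effect, and an adversarial publication changes $X$ by at most $k$. The decrease of $X$ at honest arrivals is our last arrival count. By \eqref{e:sel} and Lemma \ref{l:tips}(a), its rate is $r(s)G(t-s)X(s)+O(1)$. Hence \eqref{e:voc} applies with $\kappa(s)=r(s)G(t-s)$, with $B$ the number of honest publications in the cone, and with $E=O(\Delta+R)$. The factor $e^{-\int_s^t\kappa}$ is at least $\psi_l(t-s)$ if $L\ge l\lambda$, and at most $\psi_l(t-s)$ if $L\le l\lambda$.

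When $S$ is the root, we may replace $B(s)$ by $\lambda(s-n)$ and absorb the difference into $E$. This gives \eqref{e:Llow} and \eqref{e:Lup}. In general, $B$ is the main term of \eqref{e:pub}, plus $O(\Delta)$, plus a nondecreasing term from the vertices in progress at time $n$. Dropping the contribution of the last term gives \eqref{e:Ylow}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:calm}}]
Define $l_0^-=1/2$, $l_0^+=K$ and $l_{i+1}^\pm=\Psi(l_i^\pm)\pm\eta$. By Section \ref{s:const} we can choose $j$, and then $\eta\in(0,1/2)$, so that $|l_j^\pm-\ell|\le\delta$. Choose an integer $W'$ such that $l\psi_l(W')+\int_{W'}^\infty\psi_l\le\eta/2$ for each of the values $l=l_i^\pm$, $i\le j$. Put $W=jW'+1$. Choose $\delta'\le\min(\delta,1)$ so small that the error in Lemma \ref{l:surv} is at most $\eta\lambda/2$ when $R\le\delta'\lambda$.

Suppose that $n\ge t_0$, that $D_i\le\lambda$ for $n\le i<n+W$, and that at most $\delta'\lambda$ adversarial vertices are published in $(n,n+W]$. Then $l_i^-\le L/\lambda\le l_i^+$ on $[n+iW',n+W]$ for all $i\le j$. For $i=0$ this is Lemma \ref{l:tips}, and the induction step is \eqref{e:Llow} and \eqref{e:Lup} started at $n+iW'$. Hence $[n+W-1,n+W]$ is $\delta$-calm. This proves the last assertion.

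In general $\sum_{i<2T}R_i\le4\beta\lambda T$, since a vertex is mined before it is published. Summing \eqref{e:drain} shows that $D_i>\lambda$ for at most $16\beta T$ indices $i<2T$. So the conditions above fail for at most $t_0+16W\beta T+4W\beta T/\delta'$ values of $n\le2T-W$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:growth}}]
Measure time from $n$, and write $x=x_S$ and $W=W(y)$. Every seed present at time $0$ is published by time $h$. By $(\ast)$, all but $O(\beta\lambda)$ of them spend at least one unit of time in $[0,h+1]$ as tips. Since $L\le K\lambda$,
\begin{equation}\label{e:start}
\int_0^{h+1}x(t)\,dt\ge\frac{y}{2K}.
\end{equation}
Inequality \eqref{e:Ylow} with $l=\ell-\delta(y)$ gives
\begin{equation}\label{e:renew}
x(t)\ge\int_0^t\mu(s)\,\phi(x(t-s))\,ds-\delta_1,\qquad0\le t\le W.
\end{equation}
For given $W$, the number $\delta_1$ can be made as small as we wish by the choice of $\delta(y)$.

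The ratio $\phi(u)/u$ decreases from $k$ to $1$ on $(0,1]$. Since $a<\alpha$ and $\phi(\theta)>\theta$, there are $d\ge1$, $\gamma\in(0,1)$ and $x_0\in(0,\theta)$, independent of $y$, such that
\begin{equation}\label{e:choice}
\frac{\phi(x_0)}{x_0}\int_0^de^{-as}\mu(s)\,ds\ge1+2\gamma,\qquad
\frac{\phi(\theta)}{\theta}\int_0^d\mu(s)\,ds\ge1+2\gamma .
\end{equation}
Put $u_0=x_0e^{-ad}$ and $t_1=2h+1+d$. We have $\mu(s)\ge\psi_\ell(s)/\ell$ for $s\ge h$. So \eqref{e:start} and \eqref{e:renew} give $x\ge2c_2y-\delta_1$ on $[t_1-d,t_1]$, for some $c_2\in(0,u_0]$ independent of $y$. We require $\delta_1\le\gamma c_2y$.

Let $w(t)=c_2ye^{a(t-t_1)}$ and define $t_2$ by $w(t_2)=x_0$. Then $t_2-a^{-1}\log(1/y)$ does not depend on $y$. We know that $x\ge w$ on $[t_1-d,t_1]$. Because $\mu$ vanishes on $[0,1)$, we can extend this inequality by one unit of time at each step: for $t\in[t_1,t_2]$, \eqref{e:renew} and \eqref{e:choice} give $x(t)\ge(1+2\gamma)w(t)-\delta_1\ge w(t)$. In particular $x\ge u_0$ on $[t_2-d,t_2]$.

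If $x\ge u$ on $[t-d,t]$ for some $u\in[u_0,\theta]$, the same induction and the second inequality in \eqref{e:choice} give $x\ge(1+\gamma)u$ on $[t,W]$. After a number of repetitions that does not depend on $y$, we obtain $x\ge\theta$. Thus $x\ge\theta$ on $[W-1,W]$ for a suitable $C_2$. At least $\phi(\theta)\lambda-O(\Delta)\ge\lambda/4$ honest vertices arrive in the cone during $(W-1,W]$, and all are seeds at time $W$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:persist}}]
We drop the subscript $S$ and put $z=\sigma\lambda$. The constants $c,C$ below depend only on $k$ and $h$. Let $t_2$ be the first time after $n$ with $Z<z/2$, and let $t_1=\sup\{t<t_2:Z(t)\ge z\}$. Then $Z(t_1)\ge z-k$ and $z/2\le Z\le z$ on $[t_1,t_2)$. We must show that $t_2-t_1>c_0/\beta$. For integers $j$ put
\[
\rho_j=\int_j^{j+1}r,\qquad q_j=\int_j^{j+1}rF,\qquad g_j=\int_j^{j+1}rP .
\]
We shall bound the gains from below and the collisions from above in terms of $\sum\rho_j^2$.

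\emph{Step 1: gains.} Let $[j,j+1]\subset[t_1,t_2)$. By \eqref{e:sel} and $(\ast)$, the seeds selected since time $j$ give $P(t)\ge\int_j^trF-C\beta\lambda$ for $t\in[j,j+1]$. Since $F\le z$ and $q_j\le2kz$,
\begin{equation}\label{e:gq}
g_j\ge\frac1z\int_j^{j+1}rFP\ge\frac{q_j^2}{2z}-C\beta\lambda .
\end{equation}
Let $\mathcal J$ be the set of $j$ with $[j-h,j+1]\subset[t_1,t_2)$. We claim that
\begin{equation}\label{e:gain}
\sum_{i=j-h}^jg_i\ge cz\rho_j^2-C\beta\lambda\qquad\text{for }j\in\mathcal J .
\end{equation}
If $F\ge z/4$ throughout $[j,j+1]$, then $q_j\ge z\rho_j/4$, and \eqref{e:gq} proves the claim. Otherwise, at some time in $[j,j+1]$ at least $z/4$ vertices of the cone are in progress. They arrived in $[j-h,j+1]$, and the arrival rate in the cone is at most $r(F+P)$. Hence $\sum_{i=j-h}^j(q_i+g_i)\ge z/5$. By \eqref{e:gq}, some $i$ in this range has $g_i\ge cz-C\beta\lambda$. As $\rho_j\le2k$, the claim follows again.

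\emph{Step 2: oscillation of $r$.} We claim that for integers $t_0\le i\le i'$,
\begin{equation}\label{e:osc}
\int_i^{i'}r^2\le C+C\sum_{j=i}^{i'-1}\rho_j^2 .
\end{equation}
Let $\lambda f(t)$ be the number of published seeds in the whole graph. It rises by one at each honest publication. It is depleted by honest arrivals at rate $r\lambda f+O(1)$, and by mining by at most $2k\beta\lambda$ per unit of time. For $j\ge h+1$, \eqref{e:voc} gives
\[
f(t)\ge(f(j)+t-j)e^{-\rho_j}-C\beta,\qquad j\le t\le j+1 .
\]
Since $\rho_j\le2k$ and $\beta\to0$, it follows that $f(j+1)\ge(f(j)+1/2)e^{-\rho_j}$. Thus $u_j=1/f(j)$ is at most $2e^{2k}$ for $j\ge t_0$. The display then gives $f\ge cf(j)$ on $[j,j+1]$, so $r\le k/f\le Cu_j$ there. Moreover
\[
u_{j+1}-u_j\le\frac{u_je^{\rho_j}}{1+u_j/2}-u_j\le Cu_j\rho_j-2cu_j^2\le C'\rho_j^2-cu_j^2 .
\]
Summing over $j$ yields $\sum u_j^2\le C+C\sum\rho_j^2$, which proves \eqref{e:osc}.

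\emph{Step 3: balance.} Let $\Sigma=\sum_{j\in\mathcal J}\rho_j^2$. The intervals $[j,j+1]$ with $j\in\mathcal J$ are consecutive and cover all but $h+2$ time units of $[t_1,t_2]$. We use \eqref{e:rates} with \eqref{e:gain} for the gains, and with \eqref{e:osc} for the collisions. Mining and fluctuations contribute $O(\beta\lambda)$ per unit of time. Therefore
\[
k-z/2\ge Z(t_2)-Z(t_1)\ge cz\Sigma-C\sigma z(1+\Sigma)-C\beta\lambda(t_2-t_1+1).
\]
Choose $\sigma\le1/4$ with $C\sigma\le\min(c,1/4)$. Then $t_2-t_1+1\ge\sigma/(5C\beta)$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:double}}]
Let $N$ and $\widetilde N$ be the increments of a counting process and of its continuous compensator between two stopping times. The exponential supermartingales give the conditional bounds
\begin{equation}\label{e:chern}
\P(N\le u/2,\ \widetilde N\ge u)\le e^{-u/8},\qquad\P(N\ge v,\ \widetilde N\le u)\le(eu/v)^v .
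\end{equation}
We drop the subscript $S$, take $p_0\le1/20$, and intersect all events with $\mathcal E_n\cap\{Z(n)\ge m\}$. Then only $o(m)$ vertices acquire an adversarial child during the window.

By \eqref{e:rates}, the collisions that occur while $Z\le4m$ have compensator at most $CpW_0m$. Except with probability $(CpW_0)^{m/4k}$, there are fewer than $m/4k$ of them, and they lower $Z$ by at most $m/4$ in total. In that case $Z\ge m/2$ throughout the window. Also $Z(n+W_0)\ge2m$ if $Z$ ever exceeds $4m$, or if at least $2m$ gains occur. It remains to bound the probability that $m/2\le Z\le4m$ throughout and fewer than $2m$ gains occur.

Let $\zeta$ be the first time at which these bounds on $Z$, or one of the conditions defining $\mathcal E_n$, is violated. Consider a block $[t,t+h+2]$ in the window. We claim that
\begin{equation}\label{e:block}
\P(\zeta>t+h+2,\text{ and the block contains fewer than }cm\text{ gains}\mid\F_t)\le2e^{-cm}.
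\end{equation}
Call an arrival a \emph{hit} if it selects a seed of the cone. Hits occur at rate at least $F/K$. The seeds present at time $t$ are published by $t+h$. If there are fewer than $m/8K$ hits in $(t,t+h+1]$, then $F\ge m/4$ on $[t+h,t+h+1]$, and the compensator of the hits is at least $m/4K$. By \eqref{e:chern} this has probability at most $e^{-cm}$. Otherwise, one of the $2(h+1)$ consecutive intervals of length $1/2$ in $(t,t+h+1]$ contains at least $cm$ hits. The end of the first such interval is a stopping time. Different hits consume different seeds, so by $(\ast)$ we have $P\ge cm/2$ for the next half unit of time. Since $r\ge k/K$, \eqref{e:rates} and \eqref{e:chern} prove \eqref{e:block}.

Take $W_0=j(h+2)$, where $cj/2\ge A_0+2$. If there are fewer than $2m$ gains, then at least half of the $j$ blocks contain fewer than $cm$ gains. By \eqref{e:block} and successive conditioning, this has probability at most $2^j(2e^{-cm})^{j/2}\le\frac12e^{-A_0m}$. Finally choose $p_0$ so small that $(Cp_0W_0)^{1/4k}\le e^{-A_0-1}$.
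\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:split}}]
The cone of a union is the union of the cones, so $S\mapsto Z_S(t)$ is monotone and subadditive. Take a maximal family of disjoint sets $S\subset U$ with $|S|=\lceil s/M\rceil$ and $Z_S(t)<z/M$. The union of $M$ of them would have at least $s$ elements and fewer than $z$ seeds in its cone, which is impossible. So the family covers at most $(M-1)\lceil s/M\rceil\le s+M$ vertices. We discard these. By maximality the remaining set has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:quar}}]
Let $Y$ be the number of red tips, let $x=Y/L$, and let $n_1=n+h+\lceil4K/\beta\rceil$. Only honest vertices approve decoys, so at most $2k\lambda$ decoys cease to be tips per unit of time. Since $2k(n_1-n)\le J/2$, we have $L\ge J\lambda/2$ on $[n,n_1]$. On that interval, therefore,
\begin{equation}\label{e:flood}
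Y\le2K\lambda\quad\text{implies}\quad x\le4K/J=\beta/8k .
\end{equation}
The number $Y$ can rise only when a red honest vertex is published, and then by at most one. It falls by one at each mining time at which $Y\ge2$. In particular $Y\le(K+2h)\lambda$ on $[n,n+h]$, and so $x\le\beta/8k$ there.

Suppose that $x\le\beta/8k$ on $[n,j]$ for an integer $j\ge n+h$. The honest vertices published in $(s,t]\subset[j,j+1]$ arrived in $(j-h,j]$. By \eqref{e:pub}, started at $j-h$, the number of red ones among them is at most
\[
\frac{\beta\lambda}{8}\int_{j-h}^j\big(G(t-u)-G(s-u)\big)\,du+O(\Delta)\le\frac{\beta\lambda}{8}(t-s)+O(\Delta).
\]
The same interval contains $\beta\lambda(t-s)+O(\Delta)$ mining times. Given $t\in[j,j+1]$, take $s$ to be the supremum of the times in $[j,t]$ at which $Y\le1$, or $s=j$ if there are none. We obtain
\[
Y(t)\le\Big(Y(j)-\tfrac78\beta\lambda(t-j)\Big)_++C\Delta .
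\]
Hence $Y(j+1)\le\max(Y(j)-\beta\lambda/2,\,C\Delta)$, and $Y\le Y(j)+C\Delta$ on $[j,j+1]$. These inequalities also hold for the earlier indices from $n+h$ onwards. So $Y\le2K\lambda$ on $[j,j+1]$, and $Y\le2C\Delta$ there if $j\ge n_1$. It follows that $x\le\beta/8k$ on $[j,j+1]$: for $j<n_1$ by \eqref{e:flood}, and for $j\ge n_1$ by Lemma \ref{l:tips}(a) and $\Delta=o(\beta\lambda)$. This proves the first assertion by induction.

After time $n_1$, red honest vertices arrive at rate at most $rY=O(\Delta)$. For $j\ge n_1+h$, the interval $[j,j+1]$ therefore contains $O(\Delta)$ red honest arrivals and publications. The number of mining times in it that are not spare is at most $Y(j)$ plus the number of these publications, which is $O(\Delta)$. The remaining $\beta\lambda-O(\Delta)\ge\beta\lambda/2$ mining times are spare.
\end{proof}

\end{document}
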